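# Identification limits for the effective variance of electricity prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kloster and Benth model hourly electricity prices as local averages of the solution to a stochastic partial differential equation, and measure volatility by a semigroup-weighted integrated variance, the effective variance. We determine how well it can be recovered in the driftless model with a known, exponentially stable semigroup. It is identified for all constant volatilities if and only if their closure condition holds. For symmetric translation invariant semigroups with strictly increasing decay rates $\lambda_k$, $d\ge2$ equal delivery periods and suitably nondegenerate constant noise, we find a dichotomy. If $\sum1/\lambda_k=\infty$, the effective variance of the shocks orthogonal to the daily mean can be multiplied, up to an arbitrarily small error, by any factor in $[0,1]$, chosen anew each day, without changing the law of the prices. If the sum converges and the rates grow regularly, the identified interval for the average hourly effective variance shrinks like $\sum_m1/\lambda_{md}$, with an explicit constant. Finally, for fractional heat semigroups of order $\alpha$, constant noise of bounded trace and large $d$, the minimax risk from $N$ days is of order $N^{-1/2}+d^{-2-\alpha}$. In this class, the worst-case long-span error of the plug-in estimator can be improved by a factor of exactly two as $d\to\infty$.

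## 1 Introduction

To measure volatility is to separate the predictable part of a price change from the shock. With high-frequency data this is automatic, because the predictable part is negligible over short intervals. Day-ahead electricity prices are set once a day and revert strongly within a few days, so the separation has to come from a model.

Kloster and Benth (2026a) propose such a model. The prices of the $d$ delivery periods are local averages of a latent curve on the unit circle, which solves a stochastic partial differential equation (SPDE). They split the realized covariation into a propagation term and a semigroup-weighted integrated variance, and remove the former by regressing each day's prices on those of the previous day. In their data, this plug-in adjustment assigns about 40% of the price variation to propagation. They prove that it recovers the weighted variance under a *closure condition*, and otherwise relate the remaining bias to the need to estimate the semigroup. Kloster and Benth (2026b) call the weighted variance the *effective variance*, treat it as the identified object, and forecast it for within-day spreads. In this work, we ask how much better any estimator could do if the semigroup were known.

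A small example shows the obstacle. Take $d\ge2$ equal periods and the damped heat semigroup, under which frequency $k$ decays at rate $\lambda_k=\kappa+\theta k^2$. For $k=d+1$, the functions $\cos h$ and $k\cos kh$ have the same local averages. Let a single Brownian motion drive the curve, along either

$$x(h)=\cos h\qquad\text{or}\qquad x'(h)=\cos h-\frac{2\lambda_k}{\lambda_k-\lambda_1}\,(\cos h-k\cos kh).$$

The Laplace transforms of the two price responses differ by the factor $(s-\lambda_k)/(s+\lambda_k)$. It has modulus one on the imaginary axis, so the prices have the same law. Yet it delays the response by roughly $2/\lambda_k$. In the second model, some of tomorrow's shocks are already stored in today's curve, and they count as propagation. Every aliased frequency offers such a delay, and our results determine what the delays add up to.

The all-pass mechanism is classical. It underlies nonfundamental representations in macroeconometrics (Hansen and Sargent, 1991; Lippi and Reichlin, 1994) and the description of all state space realizations of a given covariance (Anderson, 1969; Lindquist and Picci, 2015; Baggio and Ferrante, 2016). Our construction uses the output-nulling subspaces of that theory (Lindquist, Michaletzky and Picci, 1995). The series $\sum1/\lambda_k$ is familiar from the Müntz–Szász theorem and from null controllability of parabolic equations (Fattorini and Russell, 1971; Micu and Zuazua, 2006), whose moment method we borrow for the converse bounds. For SPDEs, consistent realized covariation estimators are available when the time step tends to zero (Benth, Schroers and Veraart, 2022, 2024), also from shrinking local averages (Petersson and Schroers, 2025). To our knowledge, the identified set at a fixed time step has not been determined.

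We first show that the closure condition is necessary for identification. For translation invariant semigroups and nondegenerate noise, we then obtain matching bounds. For fractional heat semigroups of order $\alpha\le1$, no refinement of the delivery grid identifies the variance of shocks orthogonal to the daily mean. For $\alpha>1$, the ambiguity corresponds asymptotically to a delay of $4\zeta(\alpha)/(\theta d^\alpha)$. In both cases the hidden variance may vary from day to day, independently of all prices. Under a trace bound on constant noise the ambiguity drops to order $d^{-2-\alpha}$, and the plug-in estimator is asymptotically optimal up to a factor of two.

Section 2 introduces the model and treats the closure condition. Section 3 describes the identified set, Section 4 gives the minimax bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model formulation

We equip $L^2(\mathbb S^1)$ with the measure $dh/2\pi$ and write $x\otimes y=\langle\cdot,y\rangle x$. Let $\mathcal A$ generate an exponentially stable $C_0$-semigroup $\mathcal S$, and let $A:L^2(\mathbb S^1)\to\mathbb R^d$ return the averages over the delivery periods. We consider the model of Kloster and Benth (2026a) with zero drift, started in the infinite past:

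$$X_t=\int_{-\infty}^t\mathcal S(t-s)\sigma_s\,dW_s,\qquad Y_t=AX_t .$$

Here $W$ is a cylindrical Wiener process for a filtration $(\mathcal F_t)$, which may carry additional information. A *volatility* is a predictable process $\Sigma_t=\sigma_t\sigma_t^*$ with $\sup_t\mathbb E\operatorname{tr}\Sigma_t<\infty$. It is *constant* if it is deterministic and does not depend on $t$. Prices are observed at the times $t_n=n\delta$.

### 2.1 The effective variance

The effective variance of day $n$, and its average over the delivery periods, are

$$\Omega_n(\Sigma)=\int_{t_{n-1}}^{t_n}A\mathcal S(t_n-s)\Sigma_s\mathcal S(t_n-s)^*A^*\,ds,\qquad v_n(\Sigma)=\frac1d\operatorname{tr}\Omega_n(\Sigma).$$

The weekly target of Kloster and Benth is the sum of seven of these matrices divided by $7\delta$. For constant $\Sigma$ we drop the index $n$, and we set

$$\Omega_{\rm pl}(\Sigma)=\operatorname{Cov}(Y_\delta\mid Y_0),\qquad v_{\rm pl}(\Sigma)=\frac1d\operatorname{tr}\Omega_{\rm pl}(\Sigma).$$

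If $\operatorname{Cov}(Y_0)$ is positive definite, the long-span average of the plug-in estimator converges almost surely to $\Omega_{\rm pl}/\delta$ (Kloster and Benth, 2026a, Proposition 2.4). Since $Y_0$ is $\mathcal F_0$-measurable, we have $\Omega\preceq\Omega_{\rm pl}$ in the positive semidefinite order.

Two volatilities are *equivalent* if, for the same semigroup, they give the continuous-time process $(Y_t)_{t\in\mathbb R}$ the same law. They cannot be told apart at any sampling frequency, however long the sample.

### 2.2 The closure condition

**Proposition 2.1.** *For any partition into delivery periods, the following are equivalent.*

1. *The closure condition holds: $A\mathcal S(\delta)=MA$ for some matrix $M$.*
2. *Constant volatilities that give $(Y_{t_n})_n$ the same law have the same $\Omega$.*
3. *Equivalent constant volatilities have the same $\Omega$.*

Thus, whenever $\Omega$ is identified for all constant volatilities, the plug-in limit already equals it. Without restrictions on the semigroup, even a perfectly fitting autoregression yields only the bound $\Omega\preceq\Omega_{\rm pl}$.

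**Proposition 2.2.** *Let $M$ have spectral radius below one and let $\Omega_0\succ0$. There is an exponentially stable semigroup with the following property. For each $0\preceq\Omega'\preceq\Omega_0$, some constant volatility has effective variance $\Omega'$ and makes $(Y_{t_n})_n$ the Gaussian VAR(1) with coefficient $M$ and residual covariance $\Omega_0$.*

**Remark 2.1.** The population propagation share is $1-\operatorname{tr}\Omega/\mathbb E\|Y_\delta-Y_0\|^2$. A Gaussian VAR(1) with plug-in share 40% is therefore compatible with every share between 40% and 100%. Proposition 2.2 is the familiar news-shock example and uses a specially built semigroup. We turn next to semigroups that one would use in practice.

## 3 The identified set

Write $e_k(h)=e^{ikh}$, and let $\mathbf 1=e_0$.

**Assumption 3.1.** There are $d\ge2$ delivery periods of equal length, and $\mathcal A$ is self-adjoint with $\mathcal Ae_k=-\lambda_ke_k$, where $\lambda_{-k}=\lambda_k$ and $0<\lambda_0<\lambda_1<\cdots$.

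The closure condition then fails, as $(d+1)e_{d+1}-e_1$ lies in $\ker A$ but not in $\ker A\mathcal S(\delta)$. Moreover, constant volatilities with the same daily law are automatically equivalent. Indeed, each entry of $\operatorname{Cov}(Y_t,Y_0)$, $t\ge0$, is the Laplace transform of a finite signed measure, and by the Weierstrass theorem such a measure is determined by the values at $t=n\delta$.

**Assumption 3.2.** The reference volatility $\Sigma$ is constant and injective. With $\sigma=\Sigma^{1/2}$, the trigonometric polynomials lie in the range of $\sigma$, and their preimages under $\sigma$ are dense in $L^2(\mathbb S^1)$.

This holds for every injective translation invariant trace class covariance $\Sigma_0$. It also holds whenever $c\Sigma_0\preceq\Sigma\preceq C\Sigma_0$ with $c>0$, since the square roots then have the same range with equivalent norms. The noise may therefore be heterogeneous across hours.

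Let $\Pi$ be the orthogonal projection onto $(\sigma\mathbf 1)^\perp$. The covariance of the noise that remains after regression on its daily mean is

$$\Sigma^\circ=\sigma\Pi\sigma=\Sigma-\frac{\Sigma\mathbf 1\otimes\Sigma\mathbf 1}{\langle\Sigma\mathbf 1,\mathbf 1\rangle}.$$

### 3.1 Slowly growing decay rates

**Proposition 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\sum_k1/\lambda_k=\infty$.*

1. *Every volatility $\Sigma'$ equivalent to $\Sigma$ satisfies $\mathbb E\,\Omega_n(\Sigma')\succeq\Omega(\Sigma)-\Omega(\Sigma^\circ)$.*
2. *For every $\varepsilon>0$ and every sequence $(\rho_n)_{n\in\mathbb Z}$ in $[0,1]$, there is a deterministic volatility $\Sigma^\rho$, equivalent to $\Sigma$, such that*
$$\sup_n\big\|\Omega_n(\Sigma^\rho)-\Omega(\Sigma)+\rho_n\Omega(\Sigma^\circ)\big\|\le\varepsilon .$$

*One may choose $\Sigma^\rho$ so that on day $n$ it depends on $\rho$ only through $(\rho_n,\rho_{n+1})$. Alternatively, if $\rho$ is constant, one may choose $\Sigma^\rho$ constant.*

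If $\Sigma$ is translation invariant and $c\in\mathbb R^d$ sums to zero, then $c^\top\Omega(\Sigma^\circ)c=c^\top\Omega(\Sigma)c$. The effective variance of every within-day spread can then be brought arbitrarily close to zero, whatever the value of $d$.

**Remark 3.1.** The proposition covers $\lambda_k=\kappa+\eta|k|/(1+|k|)$ with $\kappa,\eta>0$. This generator is bounded, so $X$ is a semimartingale. It lies within $\eta$ of $-\kappa I$, which satisfies the closure condition. Identification is thus unstable under arbitrarily small perturbations of the generator.

**Remark 3.2.** We may let $\rho$ be any $[0,1]$-valued process independent of $W$, with $\rho_{n+1}$ known at time $t_{n-1}$. Conditionally on $\rho$, the law of $Y$ is always the same, so $\rho$ is independent of the entire price history. The prices are then stationary and Gaussian, while the effective variance is stochastic and has whatever persistence we choose. The realized covariation carries no information about its movements.

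### 3.2 Rapidly growing decay rates

When $\sum_k1/\lambda_k<\infty$, we define

$$\tau_d=4\sum_{m\ge1}\frac1{\lambda_{md}},\qquad V=\operatorname{tr}\big(\mathcal S(\delta)\Sigma^\circ\mathcal S(\delta)\big).$$

Asymptotically, $\tau_d$ is the total delay that the aliased frequencies can produce. The number $V$ is the rate at which shocks at the start of the day, other than those to the daily mean, contribute to the variance at its end.

**Proposition 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, that $\sum_k1/\lambda_k<\infty$, that $\lambda_{k+1}/\lambda_k\to1$, and that $\sup_k\lambda_{2k}/\lambda_k<\infty$. Let $d\to\infty$ with $\mathcal S$ and $\Sigma$ fixed.*

1. *Uniformly in $n$ and over all volatilities $\Sigma'$ equivalent to $\Sigma$,*
$$v(\Sigma)-\tau_dV-o(\tau_d)\le\mathbb E\,v_n(\Sigma')\le v_{\rm pl}(\Sigma)\le v(\Sigma)+o(\tau_d).$$
2. *For every sequence $\rho$ in $[0,1]$, there is a deterministic volatility $\Sigma^\rho$, equivalent to $\Sigma$, such that uniformly in $n$ and $\rho$,*
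$$v_n(\Sigma^\rho)=v(\Sigma)-\rho_n\tau_dV+o(\tau_d).$$

*The two choices for $\Sigma^\rho$ in Proposition 3.1 are again available.*

The constant volatilities equivalent to $\Sigma$ form a convex set, so their values of $v$ form an interval. Its length is asymptotic to $\tau_dV$, and the plug-in limit sits at its upper end up to $o(\tau_d)$.

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold with $\lambda_k=\kappa+\theta|k|^\alpha$, where $\kappa,\theta,\alpha>0$. If $\alpha\le1$, Proposition 3.1 applies for every $d\ge2$. If $\alpha>1$, the identified interval for $v$ has length asymptotic to $4\zeta(\alpha)V/(\theta d^\alpha)$. For the heat semigroup, this equals $\ell^2V/(6\theta)$, where $\ell=2\pi/d$ is the length of a delivery period.*

## 4 Optimality of the plug-in estimator

The constructions above place no bound on the noise at the aliased frequencies. We now grant the statistician such a bound. Let $\mathcal C$ be the class of constant volatilities with $\operatorname{tr}\Sigma\le1$, and define

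$$\mathcal R_{N,d}=\inf_{\hat v}\sup_{\Sigma\in\mathcal C}\mathbb E|\hat v-v(\Sigma)|.$$

The infimum runs over all functions of $Y_{t_0},\dots,Y_{t_N}$, which may depend on the semigroup. For $\alpha>0$, let $\gamma_\alpha$ be the operator norm on $\ell^2(\mathbb Z\setminus\{0\})$ of the positive semidefinite matrix

$$\mathsf G_{mn}=\frac1{|mn|\,(|m|^\alpha+|n|^\alpha)} .$$

Testing on the coordinates $\pm1$ and taking the trace give $1\le\gamma_\alpha\le\zeta(2+\alpha)$. In particular, $1\le\gamma_2<1.083$.

**Proposition 4.1.** *Let Assumption 3.1 hold with $\lambda_k=\kappa+\theta|k|^\alpha$, where $\kappa,\theta,\alpha>0$, and set*

$$\Delta_d=\frac{\gamma_\alpha}{\theta\,d^{2+\alpha}}\max_{r\ge1}r^2e^{-2\lambda_r\delta}.$$

*The following hold, with $o(1)$ terms that vanish as $d\to\infty$ and do not depend on $N$.*

1. *The worst-case bias of the plug-in limit is $\sup_{\Sigma\in\mathcal C}(v_{\rm pl}(\Sigma)-v(\Sigma))=(1+o(1))\Delta_d$.*
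2. *The class $\mathcal C$ contains two equivalent injective volatilities whose values of $v$ differ by $(1+o(1))\Delta_d$.*
3. *There are $c,C>0$, independent of $N$ and $d$, such that*
$$\max\Big\{\frac c{\sqrt N},\ \Big(\frac12-o(1)\Big)\Delta_d\Big\}\le\mathcal R_{N,d}\le\Big(\frac12+o(1)\Big)\Delta_d+\frac C{\sqrt N}.$$

As $d\to\infty$, knowledge of the semigroup, longer lags and continuous observation can together do no more than halve the worst-case long-span error of the plug-in estimator. The factor two is attained by subtracting $\Delta_d/2$. Among estimators whose limit never understates $v$, part 2 shows that the plug-in estimator has asymptotically the smallest worst-case error.

## 5 Conclusion

Without the closure condition, the effective variance is in general only partially identified, even when the semigroup is known. For the translation invariant models considered here, the series $\sum1/\lambda_k$ decides whether finer delivery periods remove the ambiguity. Under a trace bound, the plug-in estimator leaves almost no room for improvement in fractional heat models.

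The plug-in limit keeps its meaning as the variance of a linear forecast error. As a measure of shocks to the latent curve it is an upper bound, and the associated propagation share is a lower bound. Our examples have Gaussian prices, so they constrain every method meant to cover constant volatility. They do not exclude identification from non-Gaussian restrictions. That question, and sharp constants for generators that vary across the day, remain open.

## Appendix A Proofs

For constant $\Sigma$, let $Q=\int_0^\infty\mathcal S(u)\Sigma\mathcal S(u)^*du$ be the covariance of $X_t$.

**Lemma A.1.** *Let $\Sigma$ be constant, let $J$ be a linear map from a Euclidean space into $\ker A\cap\mathcal D(\mathcal A)$, and let $t\mapsto P_t$ be a bounded Lipschitz family of symmetric matrices. Put $R_t=JP_tJ^*$ and*

$$\Sigma'_t=\Sigma+\dot R_t-\mathcal AR_t-(\mathcal AR_t)^*.\tag{1}$$

*If $\Sigma_t'\succeq0$ for almost all $t$, then $\Sigma'$ is equivalent to $\Sigma$, and*

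$$\Omega_n(\Sigma')=\Omega(\Sigma)-A\mathcal S(\delta)R_{t_{n-1}}\mathcal S(\delta)^*A^*.\tag{2}$$

*Proof.* The derivative of $s\mapsto\mathcal S(t-s)R_s\mathcal S(t-s)^*$ is $\mathcal S(t-s)(\Sigma_s'-\Sigma)\mathcal S(t-s)^*$. Integrating over day $n$ and using $AR_{t_n}=0$ gives (2). Integrating over $(-\infty,t]$ shows that $X_t$ has covariance $Q+R_t$ under $\Sigma'$. For $t\ge s$, we get

$$\operatorname{Cov}(Y_t,Y_s)=A\mathcal S(t-s)(Q+R_s)A^*=A\mathcal S(t-s)QA^*.$$

Both price processes are centered and Gaussian, so their laws agree. ∎

**Proof of Proposition 2.1.** Under the closure condition, $\Omega=\Gamma-M\Gamma M^\top$ with $\Gamma=\operatorname{Cov}(Y_0)$. Hence 1 implies 2, which clearly implies 3.

If 1 fails, then $A\mathcal S(\delta)$ does not vanish on $\ker A$. This kernel is closed and has finite codimension, so $\mathcal D(\mathcal A)\cap\ker A$ is dense in it. Choose $\phi$ in this intersection with $A\mathcal S(\delta)\phi\ne0$. Put $R=\phi\otimes\phi$, and split the finite rank operator $-\mathcal AR-(\mathcal AR)^*=Z_+-Z_-$ into its positive and negative parts. By Lemma A.1, the volatilities $Z_-$ and $Z_+$ are equivalent and have different effective variances. ∎

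**Proof of Proposition 2.2.** Choose $\eta>0$ such that $e^{\eta\delta}M$ has spectral radius below one. Let $\mathcal H$ be the Hilbert space of $f$ with $e^{\eta u}f\in H^1(\mathbb R_+;\mathbb R^d)$. The left shift is an exponentially stable $C_0$-semigroup on $\mathcal H$, and $Ef=f(0)$ is bounded and surjective.

Take a unitary $U:L^2(\mathbb S^1)\to\mathcal H$ that maps $\ker A$ onto $\ker E$, and let $\mathcal S$ be the shift transported by $U$. Then $A=BEU$ for an invertible matrix $B$. Consequently, every $f\in\mathcal H$ has the form $f(u)=A\mathcal S(u)x$ for some $x$.

Fix $\varphi\in C_c^\infty(0,\delta)$ with $\int\varphi^2=1$, and put $\Psi(u)=\sum_{n\ge0}M^n\varphi(u-n\delta)$. Choose $\sigma$, acting on $2d$ coordinates of $W$, such that

$$A\mathcal S(u)\sigma=\big[\Psi(u)(\Omega')^{1/2},\ \Psi(u-\delta)(\Omega_0-\Omega')^{1/2}\big].$$

The second block vanishes on $[0,\delta]$, so $\Omega=\Omega'$. Since $\Psi(u)-M\Psi(u-\delta)=\varphi(u)I$, the vectors $Y_{t_n}-MY_{t_{n-1}}$ are independent with law $N(0,\Omega_0)$. ∎

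### A.1 Fourier notation and three lemmas

From now on Assumption 3.1 holds, congruences are modulo $d$, and we complexify when convenient. Write $x_k=\langle x,e_k\rangle$ and $\Sigma_{kk}=\langle\Sigma e_k,e_k\rangle$. Let $\ell=2\pi/d$, $I_d=(-d/2,d/2]\cap\mathbb Z$, and

$$a_0=1,\qquad a_k=\frac{e^{ik\ell}-1}{ik\ell}\quad(k\neq0),\qquad c_r=\frac1d\big(e^{ir(j-1)\ell}\big)_{j=1}^d .$$

Then $(Ae_k)_j=a_ke^{ik(j-1)\ell}$. Direct computation and Parseval's identity give

$$c_r^*Ax=\sum_{k\equiv r}a_kx_k,\qquad\frac1d\|y\|^2=\sum_{r\in I_d}|c_r^*y|^2,\qquad\sum_{k\equiv r}|a_k|^2=1 .$$

In particular, $v=\sum_{r\in I_d}c_r^*\Omega c_r$. For $k\equiv r$ we have $ka_k=ra_r$, and hence $A(ke_k-re_r)=0$.

Let $M_0$ be the real circulant matrix with $c_r^*M_0=e^{-\lambda_r\delta}c_r^*$ for $r\in I_d$. For constant $\Sigma$,

$$v\le v_{\rm pl}\le\frac1d\mathbb E\|Y_\delta-M_0Y_0\|^2=v+\sum_{r\in I_d}\mathbb E|U_r|^2,\tag{3}$$

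where

$$U_r=\sum_{k\equiv r,\,k\ne r}w_k\langle X_0,e_k\rangle,\qquad w_k=a_k\big(e^{-\lambda_k\delta}-e^{-\lambda_r\delta}\big).$$

The first lemma constructs equivalent volatilities. Call a pair $(k,r)$ *admissible* if $r\ge1$, $k\equiv r$ and $|k|\ne r$. Given a finite nonempty set of such pairs, let $\mathcal E$ be the span of the functions $e^{-\lambda_ku}\cos rh$ and $e^{-\lambda_ku}\sin rh$, viewed as maps $\mathbb R_+\to L^2(\mathbb S^1)$. For $\epsilon\in(0,1)$ and a measurable $b:\mathbb R_+\to[\epsilon,1]$, define

$$q_b(c)=\sup_{0\ne f\in\mathcal E}\frac{\big|\int_0^\delta c^*A\mathcal S(\delta-u)f(u)\,du\big|^2}{\int_0^\infty b_u^{-1}\|\sigma^{-1}f(u)\|^2du},$$

where complex coefficients are allowed.

**Lemma A.2.** *Let Assumption 3.2 hold and fix $\mathcal E$ and $\epsilon$. For each sequence $\rho$ in $[0,1]$, there is a deterministic volatility $\Sigma^\rho$, equivalent to $\Sigma$, such that for each $n$,*

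$$c^*\big(\Omega(\Sigma)-\Omega_n(\Sigma^\rho)\big)c=q_b(c),\qquad c\in\mathbb C^d,$$

*for some $b$ that equals $\max(\rho_n,\epsilon)$ on $[0,\delta)$. On day $n$, $\Sigma^\rho$ depends only on $(\rho_n,\rho_{n+1})$. For constant $\rho$, one may instead take $\Sigma^\rho$ and $b$ constant.*

*Proof.* For an admissible pair, $\phi=(e_r-(k/r)e_k)/(\lambda_k-\lambda_r)$ satisfies $A\phi=0$ and $\mathcal A\phi=-\lambda_k\phi+e_r$. Select a basis of $\mathcal E$ among its spanning functions, and take the corresponding real and imaginary parts of the $\phi$'s as the columns of $J$. We obtain a positive diagonal matrix $D$ and a linear map $F$ such that

$$AJ=0,\qquad\mathcal AJ=-JD+\sigma F .$$

Moreover, $\xi\mapsto f_\xi(u)=\sigma Fe^{-Du}\xi$ is a bijection onto $\mathcal E$. The derivative of $u\mapsto\mathcal S(\delta-u)Je^{-Du}\xi$ is $-\mathcal S(\delta-u)f_\xi(u)$, so

$$A\mathcal S(\delta)J\xi=\int_0^\delta A\mathcal S(\delta-u)f_\xi(u)\,du.\tag{4}$$

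For a measurable $b:\mathbb R\to[\epsilon,1]$, put

$$G_t=\int_0^\infty b_{t+u}^{-1}e^{-Du}F^*Fe^{-Du}du,\qquad P_t=G_t^{-1}.$$

The matrices $G_t$ are uniformly bounded and uniformly positive definite. Differentiation gives $\dot G=DG+GD-b^{-1}F^*F$, and therefore

$$\dot P+DP+PD=b^{-1}PF^*FP.$$

Thus $P$ is bounded and Lipschitz, and (1) becomes

$$\Sigma_t'=(1-b_t)\Sigma+b_t^{-1}\big(b_t\sigma-JP_tF^*\big)\big(b_t\sigma-JP_tF^*\big)^*\succeq0.$$

Lemma A.1 applies. By (4) and the identity $y^*G^{-1}y=\sup_\xi|y^*\xi|^2/\xi^*G\xi$, the matrix subtracted in (2) has quadratic form $q_{b(t_{n-1}+\cdot)}$. A constant $b$ now proves the last assertion.

For general $\rho$, let $b^{(n)}$ equal $\max(\rho_m,\epsilon)$ on $[t_{m-1},t_m)$ for $m\le n$, and $\epsilon$ from $t_n$ onwards. Let $P^{(n)}$ and $\Sigma^{(n)}$ be the corresponding objects. Since $b^{(n+1)}\ge b^{(n)}$, we have $P^{(n+1)}\succeq P^{(n)}$. On day $n$, set

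$$P_t=(1-s_t)P_t^{(n)}+s_tP_t^{(n+1)},\qquad s_t=(t-t_{n-1})/\delta.$$

This family is bounded and Lipschitz on $\mathbb R$, and (1) equals

$$(1-s_t)\Sigma_t^{(n)}+s_t\Sigma_t^{(n+1)}+\delta^{-1}J\big(P_t^{(n+1)}-P_t^{(n)}\big)J^*\succeq0.$$

It depends only on $(\rho_n,\rho_{n+1})$. Since $P_{t_{n-1}}=P^{(n)}_{t_{n-1}}$, Lemma A.1 completes the proof. ∎

The second lemma gives the converse bounds. For $r\in I_d\setminus\{0\}$, let $K_r$ be the closed span in $L^2(\mathbb R_+)$ of the functions $e^{-\lambda_ku}$ with $k\equiv r$, $k\ne r$. Put $z_k(u)=e^{-\lambda_k(\delta-u)}\mathbf 1_{[0,\delta]}(u)$, and let $\pi_r$ be the norm of the projection of $z_r$ onto $K_r$. A hat denotes the Laplace transform.

**Lemma A.3.** *Let Assumption 3.2 hold, let $\Sigma'$ be equivalent to $\Sigma$, and put $\Lambda=\Omega(\Sigma)-\mathbb E\,\Omega_n(\Sigma')$. Then $\Lambda\preceq\Omega(\Sigma^\circ)$, and for $r\in I_d\setminus\{0\}$,*

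$$c_r^*\Lambda c_r\le\Big(\pi_r(\Sigma_{rr}^\circ)^{1/2}+\sum_{k\equiv r,\,k\ne r}|a_k|\big(\pi_r+(2\lambda_k)^{-1/2}\big)\Sigma_{kk}^{1/2}\Big)^2 .$$

*Proof.* By a time shift we may take $n=1$. Consider finite sums $\nu$ of variables $\int_0^\infty g(t)\,c_r^*Y_t\,dt$, where $g\in L^2(\mathbb R_+)$ satisfies $\hat g(\lambda_k)=0$ for all $k\equiv r$ with $a_k\ne0$. The integrals converge in mean square because $Y$ has a bounded spectral density.

Under any volatility,

$$\mathbb E[c_r^*Y_t\mid\mathcal F_0]=\sum_{k\equiv r}a_ke^{-\lambda_kt}\langle X_0,e_k\rangle,\qquad t\ge0.$$

Hence $\mathbb E[\nu\mid\mathcal F_0]=0$ under both $\Sigma$ and $\Sigma'$. Under $\Sigma'$, it follows that

$$c^*\,\mathbb E\Omega_1(\Sigma')\,c=\mathbb E|c^*Y_\delta|^2-\mathbb E\big|\mathbb E[c^*Y_\delta\mid\mathcal F_0]\big|^2\ge\mathbb E|c^*Y_\delta|^2-\mathbb E|c^*Y_\delta-\nu|^2 .$$

The right side depends only on the law of $Y$, so we may evaluate it under $\Sigma$. With $m_c=c^*(Y_\delta-\mathbb E[Y_\delta\mid\mathcal F_0])$, this gives

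$$c^*\Lambda c\le\mathbb E|m_c-\nu|^2 .\tag{5}$$

The bound extends to mean square limits of such $\nu$ under $\Sigma$.

Let $\beta_k=\langle\sigma W,e_k\rangle$. For $y\in H_0^1(\mathbb R_+)$, the choice $r=0$ and $g=\lambda_0y-y'$ gives $\nu=\int y\,d\beta_0$, since $a_k=0$ for the other $k\equiv0$. We may therefore subtract any Wiener integral over $\mathbb R_+$ with respect to $\beta_0$. This allows us to replace $\sigma W$ by $\sigma\Pi W$ in $m_c-\nu$. Taking no further terms in $\nu$ proves $\Lambda\preceq\Omega(\Sigma^\circ)$.

For $r\ne0$, take $y\in H_0^1(\mathbb R_+)\cap K_r^\perp$ and $g=\lambda_ry-y'$. Then $\hat g=(\lambda_r-s)\hat y$ vanishes at every $\lambda_k$ with $k\equiv r$. By the stochastic Fubini theorem,

$$m_{c_r}-\nu=\sum_{k\equiv r}a_k\int_0^\infty(z_k-y_k)\,d\beta_k,\qquad(\lambda_k-s)\hat y_k=\hat g,\quad y_r=y .$$

As $(\lambda_k-s)\hat z_k=e^{-s\delta}-e^{-\lambda_k\delta}$, we have

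$$(\lambda_k-s)(\hat z_k-\hat y_k)=(\lambda_r-s)(\hat z_r-\hat y)+e^{-\lambda_r\delta}-e^{-\lambda_k\delta}.$$

Since $\lambda_k\ge\lambda_r$, Plancherel's theorem yields $\|z_k-y_k\|\le\|z_r-y\|+(2\lambda_k)^{-1/2}$.

Convolution with a smooth approximate identity supported in $(0,\infty)$ preserves the zeros of a Laplace transform. Thus $H_0^1\cap K_r^\perp$ is dense in $K_r^\perp$, and we may let $\|z_r-y\|\to\pi_r$. Replace $\sigma W$ by $\sigma\Pi W$ and apply Minkowski's inequality in (5), using $|a_r|\le1$ and $\Sigma^\circ_{kk}\le\Sigma_{kk}$. ∎

The third lemma collects standard estimates for exponential sums. Norms and inner products are those of $L^2(\mathbb R_+)$.

**Lemma A.4.** *Let $K$ be the span of finitely many functions $e^{-\mu_ju}$ with distinct $\mu_j>0$. Put $B(s)=\prod_j\frac{\mu_j-s}{\mu_j+s}$ and $T=2\sum_j1/\mu_j$.*

1. *The function $\chi$ with $\hat\chi=(1-B)/s$ belongs to $K$. It satisfies $\int f\chi=\int f$ for $f\in K$, and $\|\chi\|^2=T$.*
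2. *If $\tau\ge T$ and $f\in K$, then $\|e^{u/\tau}f\|\le3\|f\|$. Consequently,*
$$\Big|\int fz_r\Big|\le3\sqrt{\tau/2}\,\|f\|,\qquad\Big|\int fz_r-e^{-\lambda_r\delta}\int f\Big|\le C_r\tau^{3/2}\|f\|,$$
*where $C_r$ depends only on $\lambda_r$ and $\delta$.*

*Proof.* The function $\hat\chi$ is rational, vanishes at infinity and has only simple poles at the $-\mu_j$. So $\chi\in K$. The reproducing property follows from $\hat\chi(\mu_j)=1/\mu_j$, and then $\|\chi\|^2=\hat\chi(0)=-B'(0)=T$.

For part 2, the function $\hat f/B$ vanishes at infinity and has poles only at the $\mu_j$. It therefore belongs to the Hardy space of the left half-plane. Its $L^2$ norm on the line $\operatorname{Re}s=-1/\tau$ is at most its norm on the imaginary axis, where $|B|=1$.

The numbers $x_j=1/(\tau\mu_j)$ sum to at most $1/2$, so on that line

$$|B|\le\prod_j\frac{1+x_j}{1-x_j}\le\prod_j3^{2x_j}\le3 .$$

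Plancherel's theorem gives the weighted bound. The two consequences follow from the Cauchy–Schwarz inequality, using $|z_r|\le1$ and $|z_r(u)-e^{-\lambda_r\delta}|\le\max(\lambda_r,1/\delta)\,u$. ∎

### A.2 Proofs for Sections 3 and 4

We use one consequence of Assumption 3.2 repeatedly. A dense subspace meets a closed hyperplane in a dense subset of that hyperplane, so

$$\{\sigma^{-1}x:\ x\text{ a trigonometric polynomial with }x_0=0\}\ \text{ is dense in }(\sigma\mathbf 1)^\perp.\tag{6}$$

**Proof of Proposition 3.1.** Part 1 is contained in Lemma A.3.

For part 2, let $c\in\mathbb R^d$ and put

$$\psi_c(u)=\Pi\sigma\mathcal S(\delta-u)A^*c\,\mathbf 1_{[0,\delta)}(u),$$

so that $\|\psi_c\|^2=c^\top\Omega(\Sigma^\circ)c$. Each $y\in\sigma^{-1}\mathcal E$ takes values in $(\sigma\mathbf 1)^\perp$. If $b$ equals $b_0$ on $[0,\delta)$, completing the square gives

$$q_b(c)=\sup_{y\in\sigma^{-1}\mathcal E}\Big(2\langle y,\psi_c\rangle-\int_0^\infty\frac{\|y(u)\|^2}{b_u}du\Big)=b_0\|\psi_c\|^2-\inf_{y\in\sigma^{-1}\mathcal E}\int_0^\infty\frac{\|y(u)-b_0\psi_c(u)\|^2}{b_u}du .$$

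Hence

$$0\le b_0\,c^\top\Omega(\Sigma^\circ)c-q_b(c)\le\epsilon^{-1}\operatorname{dist}(\psi_c,\sigma^{-1}\mathcal E)^2.\tag{7}$$

The Müntz–Szász theorem (see Borwein and Erdélyi, 1995, Chapter 4) states that, for distinct $\mu_j>0$, the functions $e^{-\mu_ju}$ span a dense subspace of $L^2(\mathbb R_+)$ if and only if $\sum_j\mu_j/(1+\mu_j^2)=\infty$. By monotonicity, $\sum_{m\ge1}1/\lambda_{r+md}=\infty$ for every $r\ge1$. The rates are bounded away from zero, so the theorem applies to each sequence $(\lambda_{r+md})_{m\ge1}$.

Together with (6), this shows that the spaces $\sigma^{-1}\mathcal E$ increase to a dense subspace of $L^2(\mathbb R_+;(\sigma\mathbf 1)^\perp)$ as the admissible pairs are exhausted. First choose $\epsilon$ with $\epsilon\|\Omega(\Sigma^\circ)\|\le\varepsilon/2$. Then choose $\mathcal E$ so that the right side of (7) is at most $\varepsilon/2$ for all unit vectors $c$, which is possible because $c\mapsto\psi_c$ is linear on $\mathbb R^d$. These choices do not depend on $\rho$, and Lemma A.2 gives the result. ∎

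**Proof of Proposition 3.2.** Note that $\tau_d\to0$. Put $T_r=2\sum_{m\ne0}1/\lambda_{r+md}$. For $r\in I_d$ we have $|r+md|\ge|m|d/2$, so the doubling condition gives $T_r\le C\tau_d$ uniformly in $r\in I_d$. In particular, $1/\lambda_k\le C\tau_d$ for $k\notin I_d$.

For fixed $r$, the ratio condition gives $\lambda_{r+md}/\lambda_{md}\to1$ uniformly in $m\ne0$. Hence $T_r\sim\tau_d$.

*Part 1.* Apply Lemma A.4 to finite sums in $K_r$. It gives $\pi_r^2\le C\tau_d$ uniformly in $r$, and for fixed $r$,

$$\pi_r\le e^{-\lambda_r\delta}T_r^{1/2}+O(\tau_d^{3/2}).$$

Since $V=\sum_re^{-2\lambda_r\delta}\Sigma^\circ_{rr}$, dominated convergence yields

$$\sum_{r\in I_d\setminus\{0\}}\pi_r^2\Sigma_{rr}^\circ\le\tau_dV+o(\tau_d).$$

By the Cauchy–Schwarz inequality, the squares of the sums over $k\ne r$ in Lemma A.3 add up to at most $C\tau_d\sum_{k\notin I_d}\Sigma_{kk}=o(\tau_d)$. The class $r=0$ contributes nothing positive, because $c_0^*\Omega(\Sigma^\circ)c_0=0$. Summing Lemma A.3 over $r$ proves the first inequality.

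The second inequality holds because, under $\Sigma'$, conditioning on $\mathcal F_{t_{n-1}}$ predicts at least as well as regression on $Y_{t_{n-1}}$. The third follows from (3), since

$$\sum_r\mathbb E|U_r|^2\le\sum_{k\notin I_d}\frac{\Sigma_{kk}}{2\lambda_k}=o(\tau_d).$$

*Part 2.* Fix $\epsilon\in(0,1)$ and $p\ge1$, and let $d>2p$. Choose $m_d$ so large that $4\sum_{m\le m_d}1/\lambda_{md}\sim\tau_d$. Let $\mathcal E$ be generated by the pairs $(r+md,r)$ with $1\le r\le p$ and $0<|m|\le m_d$.

For $0<|r|\le p$, the exponents $\lambda_{r+md}$ with $0<|m|\le m_d$ are distinct, and they form the same set for $r$ and $-r$. Let $B_r$ and $\chi_r$ be the associated functions from Lemma A.4. Then $\|\chi_r\|^2\sim\tau_d$ and $\int\chi_rz_r\sim e^{-\lambda_r\delta}\tau_d$.

We next compare the $\chi_r$. The phase of $B_r(i\omega)$ is $-2\sum_m\arctan(\omega/\lambda_{r+md})$. Therefore

$$|B_r(i\omega)-B_1(i\omega)|\le\min(2,\eta_d|\omega|),\qquad\eta_d=2\sum_{m\neq0}\big|\lambda_{r+md}^{-1}-\lambda_{1+md}^{-1}\big|=o(\tau_d).$$

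Plancherel's theorem gives $\|\chi_r-\chi_1\|^2\le4\eta_d/\pi$. Thus $\langle\chi_r,\chi_{r'}\rangle\sim\tau_d$ for all $r,r'$ in this range.

Let $x\ne0$ be a trigonometric polynomial of degree at most $p$ with $x_0=0$. Test $q_1$, the form with $b\equiv1$, on $f(u)=\sum_kx_k\chi_k(u)e_k$. The denominator is asymptotic to $\tau_d\|\sigma^{-1}x\|^2$. For $c=c_r$, the numerator is $|a_rx_r\int\chi_rz_r|^2$, and $a_r\to1$. Hence

$$\liminf_{d\to\infty}\frac{q_1(c_r)}{\tau_d}\ge e^{-2\lambda_r\delta}\frac{|x_r|^2}{\|\sigma^{-1}x\|^2}.$$

By (6), the supremum of the last ratio increases to $\|\Pi\sigma e_r\|^2=\Sigma_{rr}^\circ$ as $p\to\infty$. For $p$ large enough and all large $d$, we obtain

$$(1-\epsilon)\tau_dV\le\sum_{r\in I_d}q_1(c_r)\le(1+\epsilon)\tau_dV .$$

The upper bound here is part 1, applied to the constant volatility of Lemma A.2 with $\rho\equiv1$.

Finally, $\|\sigma^{-1}x\|$ and $\|x\|$ are equivalent norms on trigonometric polynomials of degree at most $p$. By the weighted bound in Lemma A.4,

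$$\int_\delta^\infty\|\sigma^{-1}f\|^2du=o(1)\int_0^\infty\|\sigma^{-1}f\|^2du$$

uniformly over $f\in\mathcal E$. Therefore $q_b=(1+o(1))b_0q_1$, uniformly over all $b$ with values in $[\epsilon,1]$ that equal $b_0$ on $[0,\delta)$. Lemma A.2 now gives part 2 with an error of at most $3\epsilon\tau_dV$ for large $d$. Letting $\epsilon\to0$ sufficiently slowly with $d$ completes the proof. ∎

**Proof of Corollary 3.1.** The series $\sum1/\lambda_k$ diverges exactly when $\alpha\le1$. For $\alpha>1$, the growth conditions of Proposition 3.2 hold and $\tau_d\sim4\zeta(\alpha)/(\theta d^\alpha)$. For $\alpha=2$, use $\zeta(2)=\pi^2/6$. ∎

**Proof of Proposition 4.1.** *The upper bound on the bias.* For $r\in I_d$ and $k=r+md$ with $m\ne0$, we have

$$|k|\ge|m|d\,(1-|r|/d),\qquad|w_k|\le|r|e^{-\lambda_r\delta}/|k|.$$

The covariance of the modes $k$ and $l$ of $X_0$ is at most $(\Sigma_{kk}\Sigma_{ll})^{1/2}/(\lambda_k+\lambda_l)$ in modulus. It follows that

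$$\mathbb E|U_r|^2\le\frac{\gamma_\alpha\,r^2e^{-2\lambda_r\delta}}{\theta d^{2+\alpha}(1-|r|/d)^{2+\alpha}}\sum_{k\equiv r}\Sigma_{kk}.$$

The factor $(1-|r|/d)^{-2-\alpha}$ is bounded and tends to one for fixed $r$, while $r^2e^{-2\lambda_r\delta}\to0$ as $|r|\to\infty$. Summing over $r$ gives

$$\sup_{\Sigma\in\mathcal C}\sum_r\mathbb E|U_r|^2\le(1+o(1))\Delta_d.\tag{8}$$

By (3), this also bounds $v_{\rm pl}-v$.

*The equivalent pair.* Let $r\ge1$ attain the maximum in $\Delta_d$, and let $x\in\ell^2(\mathbb Z\setminus\{0\})$ be a finitely supported real unit vector. Put $y_m=\operatorname{sgn}(m)x_m$, $k_m=r+md$, and

$$\phi_m=e_{k_m}-\frac r{k_m}e_r\in\ker A,\qquad R=\sum_{m,n}\frac{y_my_n}{\lambda_{k_m}+\lambda_{k_n}}\,\phi_m\otimes\phi_n .$$

We have $\phi_m=e_{k_m}+O(1/d)$ and $-\mathcal A\phi_m=\lambda_{k_m}(e_{k_m}+O(1/d))$. Hence, in trace norm,

$$Z:=-\mathcal AR-(\mathcal AR)^*=\Big(\sum_my_me_{k_m}\Big)\otimes\Big(\sum_my_me_{k_m}\Big)+O(1/d),$$

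so $\|Z\|_1\le1+O(1/d)$.

The vector $A\mathcal S(\delta)\phi_m$ lies in the frequency class $r$, and

$$c_r^*A\mathcal S(\delta)\phi_m=w_{k_m}\sim-\frac{re^{-\lambda_r\delta}}{md}.$$

Therefore

$$\frac1d\operatorname{tr}\big(A\mathcal S(\delta)R\mathcal S(\delta)A^*\big)\sim\frac{r^2e^{-2\lambda_r\delta}}{\theta d^{2+\alpha}}\langle\mathsf Gx,x\rangle .\tag{9}$$

Replace $R$ by the average of $R$ and its complex conjugate. This makes it real, preserves (9) and does not increase $\|Z\|_1$.

Let $Z_\pm$ be the positive and negative parts of $Z$, and let $\Sigma_0\in\mathcal C$ be injective. The volatilities

$$\Sigma_\pm=\Big(1-\frac1d\Big)\frac{Z_\pm}{\|Z\|_1}+\frac1d\Sigma_0$$

belong to $\mathcal C$, are injective, and are equivalent by Lemma A.1. By (2) and (9), letting $\langle\mathsf Gx,x\rangle$ approach $\gamma_\alpha$ slowly with $d$ gives

$$v(\Sigma_-)-v(\Sigma_+)\ge(1-o(1))\Delta_d.$$

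Since $v_{\rm pl}(\Sigma_+)=v_{\rm pl}(\Sigma_-)\ge v(\Sigma_-)$, this and (8) prove parts 1 and 2.

*The minimax risk.* Any estimator has the same law under $\Sigma_+$ and $\Sigma_-$. The triangle inequality gives $\mathcal R_{N,d}\ge(\frac12-o(1))\Delta_d$.

Next consider $\Sigma=s\,\mathbf 1\otimes\mathbf 1$ with $s=\frac12$ and $s=\frac12(1+N^{-1/2})$. The data are then a scale family of $N+1$ Gaussian variables, and the Kullback–Leibler divergence of the second law from the first is at most $(N+1)/(4N)\le\frac12$. Since $v=s(1-e^{-2\kappa\delta})/(2\kappa)$, Le Cam's two-point bound gives $\mathcal R_{N,d}\ge cN^{-1/2}$.

For the upper bound, take

$$\hat v=\frac1N\sum_{n=1}^N\|\eta_n\|^2-\frac{\Delta_d}2,\qquad\eta_n=d^{-1/2}\big(Y_{t_n}-M_0Y_{t_{n-1}}\big).$$

By (3) and (8), its bias is at most $(\frac12+o(1))\Delta_d$ in modulus. We have $\|d^{-1/2}A\|\le1$, $\|M_0\|\le1$ and $\operatorname{tr}Q\le1/(2\kappa)$. Thus the Frobenius norms satisfy $\|\operatorname{Cov}(\eta_n,\eta_m)\|_F\le Ce^{-\kappa\delta|n-m|}$, uniformly in $d$ and $\Sigma\in\mathcal C$. By Gaussianity,

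$$\operatorname{Var}\hat v=\frac2{N^2}\sum_{n,m}\|\operatorname{Cov}(\eta_n,\eta_m)\|_F^2\le\frac CN ,$$

which proves part 3. ∎
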